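\documentclass[11pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{float}
\floatstyle{boxed}
\restylefloat{figure}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=red}
\usepackage[capitalise,nameinlink]{cleveref}
\usepackage[font=footnotesize]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{fact}{Fact}
\crefname{claim}{Claim}{Claims}
\crefname{fact}{Fact}{Facts}

\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\vt}{\mathbf t}
\newcommand{\vb}{\mathbf b}
\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}
\newcommand{\mk}{\mathcal M}
\newcommand{\prot}{\mathcal P_\varepsilon}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}

\title{Scheduling Without Money: The Power of a Second Declaration}
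\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for $m$ tasks on $n$ selfish unrelated machines,
when there are no payments and a machine must spend on each of her tasks at
least the time she has declared for it [Koutsoupias 2014]. When execution times
are private, the best known approximation ratio is $n$. We show that it drops to
a constant if the machines make \emph{two} binding declarations instead of one.
For positive execution times and $m\ge n$, we give a randomized two-round
protocol in which honest play is an ex post equilibrium, and in which every
Bayes--Nash equilibrium, under every prior, has expected makespan at most
$2+\varepsilon$ times the optimum. A polynomial-time version achieves
$3+\varepsilon$. For $m<n$ the two ratios become $1+n/m+\varepsilon$ and
$2+n/m+\varepsilon$.

Neither the number of rounds nor the constant $2$ can be improved. For $m\ge n$
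there is a prior with independent machines on which every equilibrium of every
one-round algorithm, truthful or not, loses a factor of $n-O(\sqrt n)$, and every
equilibrium of every protocol loses a factor of $2-O(1/\sqrt n)$. In particular,
the best ratio of a truthful mechanism for many tasks, previously known to lie
between $(n+1)/2$ and $n$, is $(1-o(1))n$.
\end{abstract}

\section{Introduction}
A scheduler has to divide $m$ tasks among $n$ unrelated machines so that the last
machine finishes as early as possible. Each machine knows her own execution times
and wants to work as little as possible, and the scheduler can neither pay nor
charge her. \citet{K14} observed that bounded approximation ratios are
nevertheless possible if machines are \emph{bound by their declarations}, meaning
that a machine who exaggerates the time of a task and then receives it must work
for the exaggerated time. We ask how close to the optimal makespan this one
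assumption can bring us when execution times are private.

In the classical version of the problem, due to \citet{NR01}, there are payments
and declarations do not bind. There the answer is now known to be linear in $n$.
Deterministic truthful mechanisms cannot beat $n$ \citep{CKK23}, and randomized
ones cannot beat $(n+1)/2$ \citep{ACKKS26,WXZ26,Li26}. By the Revelation
Principle, these bounds extend to ex post equilibria of interactive mechanisms.
Deterministic non-truthful mechanisms have pure Price of Anarchy at least $n$
\citep{FGL19}. If, on the other hand, the scheduler has both money and binding
declarations, a combination known as \emph{monitoring} \citep{KMV15}, then optimal
schedules can be implemented truthfully \citep{FV17,FKV21}.

With binding declarations alone, all known guarantees for many tasks are again at
least linear. \citet{K14} proved that the best truthful ratio for one task is
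$(n+1)/2$, and his lower bound also holds for many tasks. \citet{GKK19} showed
that the LP relaxation of the problem yields a truthful mechanism with ratio $n$
for any number of tasks. They also pointed out that \emph{the Revelation
Principle fails} in this model, and they took this as a reason to study
non-truthful algorithms. Their algorithm has pure Price of Anarchy close to $1$
for one task and close to $n$ for many, and they asked whether correlating the
decisions across tasks and machines can do better. Pure Nash equilibria, however,
let each machine base her declaration on the execution times of the others. This
leaves open whether the failure of the Revelation Principle can be exploited when
these times really are private.

\paragraph{Our Results}
We show that it can, and that it is worth a factor linear in $n$. We let the
machines declare twice, with one message from the scheduler in between. Both
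declarations bind, and the scheduler still decides nothing but who gets which
task.

In \cref{sec:poa} we give a randomized two-round protocol for positive execution
times. Honest play is an ex post equilibrium, so no machine needs to know anything
about the others. It is also the only equilibrium behaviour, whatever the prior
and whatever the machines know about each other. The resulting Price of Anarchy
is at most $1+\max\{1,n/m\}+\varepsilon$, which is $2+\varepsilon$ for $m\ge n$
(\cref{th:two}). With probability $1-\varepsilon$ the schedule is exactly optimal.
A polynomial-time version loses an additional $1$ in the ratio (\cref{th:poly}).
For comparison, the classical algorithm of \citet{LST90}, which ignores
incentives, has ratio $2$.

In \cref{sec:lower} we prove matching lower bounds. For $m\ge n$, every
Bayes--Nash equilibrium of every one-round algorithm loses a factor of
$n-O(\sqrt n)$ on a prior with independent machines and identical tasks, even if
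the algorithm knows the prior (\cref{th:bayes}). So with private information the
answer to the question of \citep{GKK19} is negative for one round, and their LP
mechanism is optimal up to lower-order terms. For truthful mechanisms we get the
explicit bound $n+1-2\sqrt n$ as soon as $m\ge\sqrt n$. Further rounds do not help
either. For $m\ge n$, no protocol beats $2-O(1/\sqrt n)$ at Bayes--Nash
equilibrium or $2-1/n$ at ex post equilibrium. For ex post equilibria, our bound
$1+\max\{1,n/m\}$ is always within a factor of $2$ of the best possible, and within
a factor of $1+o(1)$ as $\min\{n,m\}\to\infty$ (\cref{th:expost}).

Our construction builds on several known ideas. Equalizing the agents' costs to
obtain truthfulness appears in \citep{FT13,GKK19}. Closest to us,
\citet{FKV18,FKV21} do this under monitoring by means of \emph{transfers}, and
they identify monotonicity and a Lipschitz property of the objective as
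sufficient conditions. Making incentives strict through a branch of small
probability is standard in virtual implementation \citep{AM92}. It is also known
that partially verifiable reports can invalidate the Revelation Principle
\citep{GL86} and can make dynamic mechanisms useful \citep{BW07}. Our lower bounds
start from the observation in \citep{K14} that a fast machine can imitate a slow
one. The new ingredient of the protocol is a way to replace transfers by work:
the machines agree to do this work themselves, and they all do it at the same
time, so the makespan pays for it only once.

\section{Model and Notation}\label{sec:model}
The machines are $N=\{1,\dots,n\}$, with $n\ge2$, and the tasks are
$J=\{1,\dots,m\}$. Machine $i$ needs time $t_{i,j}>0$ for task $j$. We write
$\vt_i$ for her row of the matrix $\vt$ and $\vt_{-i}$ for the other rows. For
$S\subseteq J$ we put $t_i(S)=\sum_{j\in S}t_{i,j}$, and we use the same notation
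for other matrices. A \emph{schedule} is a partition $X=(X_1,\dots,X_n)$ of $J$,
and $\opt(\vt)=\min_X\max_i t_i(X_i)$.

A \emph{protocol} runs for finitely many rounds. In each round the machines
simultaneously submit a declaration for every task, possibly together with other
messages. Between rounds the scheduler may send messages to them, and at the end
it chooses a schedule $A$. The scheduler may randomize throughout. The actions
available to a machine do not depend on her true times. If $d_{i,j}$ is the
highest declaration that machine $i$ has made for task $j$, then her \emph{load}
and the \emph{makespan} are the random variables
\[
L_i=\sum_{j\in A_i}\max\{d_{i,j},t_{i,j}\},\qquad \mk=\max_{i\in N}L_i .
\]
As in \citep{K14,GKK19}, machine $i$ minimizes her \emph{cost} $\E[L_i]$ and the
scheduler minimizes $\E[\mk]$. Our protocol takes positive numbers as
declarations. The lower bounds also allow zero.

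We refer to one-round protocols as \emph{algorithms}. They include all algorithms
of \citep{K14,GKK19}. An algorithm is a \emph{truthful mechanism} if declaring
$\vt_i$ is a dominant strategy.

\paragraph{Equilibria}
An \emph{ex post equilibrium} specifies for each machine $i$ a possibly randomized
plan of play that depends only on $\vt_i$, such that these plans form a Nash
equilibrium for every $\vt$. Its \emph{approximation ratio} is
$\sup_{\vt}\E[\mk]/\opt(\vt)$. Truth-telling in a truthful mechanism is an example.

A \emph{prior} is a joint distribution of $\vt$ and of one signal per machine,
where the signal of machine $i$ reveals at least $\vt_i$. In a \emph{Bayes--Nash
equilibrium} each machine chooses, as a function of her signal, a possibly
randomized plan that minimizes her conditional expected load, for almost every
signal. An ex post equilibrium is a Bayes--Nash equilibrium under every prior.
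Pure, mixed and correlated equilibria of the complete-information game are the
special cases in which $\vt$ is constant. The \emph{Price of Anarchy} of a protocol
is the supremum of $\E[\mk]/\E[\opt(\vt)]$ over all priors with
$\E[\opt(\vt)]<\infty$ and all Bayes--Nash equilibria. A prior is
\emph{independent} if the rows $\vt_i$ are independent and the signal of machine
$i$ is just $\vt_i$.

\section{Price of Anarchy with Two Rounds}\label{sec:poa}
Throughout this section $\vb$ is the matrix of first-round declarations.

\subsection{Warm Up: Equal Costs}
Suppose for a moment that the scheduler could impose fines. It could then choose
an optimal schedule $X$ for $\vb$ and fine each machine $i$ the amount
$\opt(\vb)-b_i(X_i)$. With $u_{i,j}=\max\{b_{i,j},t_{i,j}\}$, her load and her fine
would add up to
\[
\opt(\vb)+u_i(X_i)-b_i(X_i)\ \ge\ \opt(\vu_i,\vb_{-i})\ \ge\ \opt(\vt_i,\vb_{-i}),
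\]
with equality if she tells the truth. This is the equal-cost argument of
\citep{FKV18,FKV21}.

Without money, the only way to fine a machine is to give her additional tasks
with some probability. A machine who needs time $M\gg1$ for every task pays a fine
of $1$ by receiving a task with probability $1/M$. But if $n$ machines have times
$M,M^2,\dots,M^n$, then such fines contribute about $n$ to the expected makespan,
however they are correlated.

A second round removes this difficulty. Having chosen $X$, the scheduler asks each
machine to raise her declarations for the tasks outside $X_i$ to about $1/p$ times
her fine, where $p$ is tiny and common to all machines. With probability $p$ it
then discards $X$ and gives every machine one of these tasks. Everyone pays her
fine in expectation, while the expected makespan grows only by the largest fine,
which is at most $\opt(\vb)$. A machine who declines the request receives all the
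tasks.

This sketch is not yet a correct protocol. When $X$ is discarded, a machine is
also relieved of $X_i$. Her true times therefore count only with weight $1-p$, and
underbidding can become profitable. Moreover, $\opt$ is insensitive to many
misreports, which leaves room for bad equilibria. We deal with both problems by
making all incentives strict, and then choosing $p$ smaller than the slack.

\subsection{The General Case}
We will use the protocol with two different ways of computing schedules, so we
isolate what is needed from them. An \emph{$\alpha$-rule} assigns to every positive
matrix $\vb$ a number $T^0(\vb)$ and a random schedule $X^0$, with marginals
$x^0_{i,j}=\Pr[j\in X^0_i]$, such that for every machine $i$ and every
$\vu_i\ge\vb_i$,
\begin{gather}
\textstyle\sum_j x^0_{i,j}b_{i,j}\le T^0(\vb)\le\opt(\vb),\label{eq:r1}\\
\textstyle T^0(\vb)\le T^0(\vu_i,\vb_{-i})\le T^0(\vb)+\sum_jx^0_{i,j}(u_{i,j}-b_{i,j}),\label{eq:r2}\\
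\textstyle\E\left[\max_k b_k(X^0_k)\right]\le\alpha\cdot\opt(\vb).\label{eq:r3}
\end{gather}
An optimal schedule together with $T^0=\opt$ is a $1$-rule. For the second
inequality in \eqref{eq:r2}, evaluate that schedule on $(\vu_i,\vb_{-i})$.

Fix an $\alpha$-rule and $\varepsilon\in(0,1)$, and let $\delta=\varepsilon/(2n^2)$.
The quantities defined below are functions of $\vb$, and we omit this argument
when it is clear. For each task $j$ let
\[
b^{\min}_j=\min_k b_{k,j},\qquad
P_j=\Bigl(\sum_k\frac1{b_{k,j}}\Bigr)^{-1},\qquad
Q_j=\frac{2}{1/P_j+1/b^{\min}_j},\qquad
\pi_{i,j}=\frac{P_j}{b_{i,j}} .
\]
The $\pi_{i,j}$ are the allocation probabilities of the proportional mechanism of
\citep{K14}. The \emph{tentative schedule} $X$ equals $X^0$ with probability
$1-\delta$. With the remaining probability, each task $j$ is given independently
to machine $i$ with probability $\pi_{i,j}$. The marginals of $X$, and the cost
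that all machines will bear, are
\[
x_{i,j}=(1-\delta)x^0_{i,j}+\delta\pi_{i,j},\qquad
T=(1-\delta)T^0+\delta\sum_jQ_j .
\]
Write $\ell_i=\sum_jx_{i,j}b_{i,j}$ and $S_i=b_i(J)$, and set
\begin{gather*}
\sigma=\delta\cdot\min_{i,j}\Bigl(\pi_{i,j}-\frac{Q_j^2}{b_{i,j}^2}\Bigr),\qquad
p=\min\Bigl\{\frac\sigma2,\ \min_i\frac{T-\ell_i}{mS_i},\ \min_i\Bigl(1-\frac T{S_i}\Bigr)\Bigr\},\\
\lambda_i=\frac{T-(1-p)\ell_i}{S_i-\ell_i}.
\end{gather*}
The fine of machine $i$ will be $\lambda_i b_i(J\setminus X_i)$. It is collected
through the following \emph{reserve schedule}.

\begin{fact}\label{fact:reserve}
For every schedule $X$ there are a random schedule $Y$ and a number
$\gamma\in[\min\{1,m/n\},1]$ with the following properties. First,
$Y_i\cap X_i=\emptyset$ always holds for all $i$. Second, for every $i$ with
$X_i\ne J$ there is an integer $r_i\in\{1,\dots,m\}$ such that $|Y_i|=r_i$ with
probability $\gamma$, and $Y_i=\emptyset$ otherwise.
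\end{fact}
\begin{proof}
Let $N'=\{i:X_i\neq J\}$. For any $G\subseteq N'$ with $|G|\le m$, the sets
$J\setminus X_i$, $i\in G$, have distinct representatives by Hall's theorem, since
each is nonempty and any two of them cover $J$.

If $m\le|N'|$, choose $G$ uniformly among the $m$-element subsets of $N'$ and give
each member her representative. This allocates every task, with $r_i=1$ and
$\gamma=m/|N'|$. If $m>|N'|$, give every member of $G=N'$ her representative, and
give each remaining task to some fixed machine other than its owner in $X$. Then
$Y$ is deterministic, and we take $r_i=|Y_i|$ and $\gamma=1$.
\end{proof}

Our protocol $\prot$ is given in \cref{fig:protocol}. We call a machine
\emph{honest} if she declares $\vb_i=\vt_i$ in the first round and accepts the
request in the second.

\begin{figure}[t]
\begin{enumerate}
\item \textbf{First declarations.} Every machine $i$ declares a positive vector
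$\vb_i$.
\item \textbf{Requests.} Draw the tentative schedule $X$, and let $\gamma$ and $r_i$
be as in \cref{fact:reserve}. Ask every machine $i$ to repeat her declarations for
the tasks in $X_i$, and to declare
\[
H_i=\frac{\lambda_i\, b_i(J\setminus X_i)}{p\,\gamma\, r_i}
\]
for each task outside $X_i$, if there are any.
\item \textbf{Second declarations.} A machine \emph{accepts} if she declares what
was requested, and \emph{refuses} otherwise.
\item \textbf{Allocation.} If some machine refuses, give all tasks to the refusing
machine of lowest index. Otherwise, using fresh randomness, output $X$ with
probability $1-p$ and the reserve schedule $Y$ with probability $p$.
\end{enumerate}
\caption{Protocol $\prot$. \Cref{cl:strict,cl:param} show that its parameters are
well defined and that no request lowers a declaration.}
\label{fig:protocol}
\end{figure}

\begin{theorem}\label{th:main}
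For positive execution times, every $\alpha$-rule and every $\varepsilon\in(0,1)$,
protocol $\prot$ has the following properties.
\begin{enumerate}
\item[(i)] Honest play is an ex post equilibrium.
\item[(ii)] In every Bayes--Nash equilibrium, under every prior, all machines are
honest with probability $1$.
\item[(iii)] Under honest play,
$\E[\mk]\le\left(\alpha+\max\{1,n/m\}+\varepsilon\right)\opt(\vt)$ for every $\vt$.
\end{enumerate}
\end{theorem}

The proof goes through five claims. The first provides the slack that was missing
in the warm up.

\begin{claim}\label{cl:strict}
We have $\sigma>0$, and $\ell_i<T<S_i$ for all $i$. The function $T$ is strictly
increasing in every entry of $\vb$, and for $\vu_i\ge\vb_i$,
\begin{equation}\label{eq:slack}
T(\vu_i,\vb_{-i})\le T(\vb)+\sum_j(x_{i,j}-\sigma)(u_{i,j}-b_{i,j}).
\end{equation}
\end{claim}
\begin{proof}
Since $n\ge2$, we have $P_j<b_j^{\min}$. The number $Q_j$ is the harmonic mean of
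these two, so $P_j<Q_j<b_j^{\min}$ and $Q_j^2<P_jb_j^{\min}\le P_jb_{i,j}$. The
latter inequality gives $\sigma>0$. The former gives
$\sum_j\pi_{i,j}b_{i,j}<\sum_jQ_j<S_i$. Together with \eqref{eq:r1} and
$\opt(\vb)\le S_i$, this yields $\ell_i<T<S_i$.

Next,
\[
\frac1{Q_j}=\frac12\Bigl(\sum_k\frac1{b_{k,j}}+\max_k\frac1{b_{k,j}}\Bigr),
\]
so $Q_j$ is strictly increasing in each $b_{i,j}$. As $T^0$ is nondecreasing by
\eqref{eq:r2}, the function $T$ is strictly increasing.

Raising $b_{i,j}$ to $u_{i,j}$ lowers each of the sum and the maximum above by at
most $1/b_{i,j}-1/u_{i,j}$. Put $a=1/Q_j-1/b_{i,j}>0$ and $\varphi(y)=1/(a+1/y)$.
Then $Q_j(\vu_i,\vb_{-i})\le\varphi(u_{i,j})$. The function $\varphi$ is concave,
with $\varphi(b_{i,j})=Q_j$ and $\varphi'(b_{i,j})=Q_j^2/b_{i,j}^2$. Hence
\[
\delta\, Q_j(\vu_i,\vb_{-i})\le\delta\, Q_j+(\delta\pi_{i,j}-\sigma)(u_{i,j}-b_{i,j}).
\]
Summing over $j$ and adding $1-\delta$ times the second inequality of
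\eqref{eq:r2} gives \eqref{eq:slack}.
\end{proof}

\begin{claim}\label{cl:param}
For every machine $i$ we have $0<mp\le\lambda_i\le T/S_i\le1-p$, and
$H_i\ge b_{i,j}$ for all $j\notin X_i$.
\end{claim}
\begin{proof}
\Cref{cl:strict} gives $p>0$. By the definition of $p$, we have
$\lambda_i\ge(T-\ell_i)/S_i\ge mp$ and $T/S_i\le1-p$. The last inequality implies
\[
\lambda_i\le\frac{T-(T/S_i)\,\ell_i}{S_i-\ell_i}=\frac T{S_i}.
\]
Finally, $\gamma r_i\le m$, so for $j\notin X_i$ we get
$H_i\ge\lambda_ib_{i,j}/(mp)\ge b_{i,j}$.
\end{proof}

From now on let $u_{i,j}=\max\{b_{i,j},t_{i,j}\}$. Given $\vb$ and $X$, the cost of
machine $i$ when all machines accept is, by \cref{cl:param},
\[
c_i(X)=(1-p)\,u_i(X_i)+p\cdot\E_Y\Bigl[\sum_{j\in Y_i}\max\{H_i,t_{i,j}\}\Bigr].
\]

\begin{claim}\label{cl:accept}
We have $(1-p)\,u_i(X_i)+\lambda_ib_i(J\setminus X_i)\le c_i(X)<u_i(J)$. The first
inequality is an equality if $\vb_i=\vt_i$.
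\end{claim}
\begin{proof}
If $X_i=J$, then $Y_i=\emptyset$ and the claim is immediate. Otherwise, for
$j\notin X_i$ the inequality $H_i\ge b_{i,j}$ gives
$H_i\le\max\{H_i,t_{i,j}\}\le H_i+u_{i,j}-b_{i,j}$. Also
$p\,\E[|Y_i|]\,H_i=\lambda_ib_i(J\setminus X_i)$. Therefore
\[
\lambda_ib_i(J\setminus X_i)\le c_i(X)-(1-p)\,u_i(X_i)
\le\lambda_ib_i(J\setminus X_i)+p\sum_{j\notin X_i}(u_{i,j}-b_{i,j}).
\]
The two bounds coincide if $\vb_i=\vt_i$. Since $p\le\lambda_i\le1-p$, the upper
bound is at most $(1-p)\,u_i(J\setminus X_i)$. Thus
$c_i(X)\le(1-p)\,u_i(J)<u_i(J)$.
\end{proof}

\begin{claim}\label{cl:truth}
For every $\vb$ we have $\E_X[c_i(X)]\ge T(\vt_i,\vb_{-i})$, with equality if and
only if $\vb_i=\vt_i$.
\end{claim}
\begin{proof}
By the choice of $\lambda_i$, we have
$(1-p)\ell_i+\lambda_i(S_i-\ell_i)=T(\vb)$. Taking expectations in
\cref{cl:accept} therefore gives
\[
\E_X[c_i(X)]\ge T(\vb)+(1-p)\sum_jx_{i,j}(u_{i,j}-b_{i,j}),
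\]
and $\E_X[c_i(X)]=T(\vb)$ if $\vb_i=\vt_i$. Since
$(1-p)x_{i,j}\ge x_{i,j}-\sigma/2$, inequality \eqref{eq:slack} yields
\[
\E_X[c_i(X)]\ge T(\vu_i,\vb_{-i})+\frac\sigma2\sum_j(u_{i,j}-b_{i,j}).
\]
The first term is at least $T(\vt_i,\vb_{-i})$, and it is strictly larger if
machine $i$ overbids on some task. The second term is nonnegative, and it is
positive if she underbids on some task.
\end{proof}

\begin{claim}\label{cl:refuse}
Fix the true times and arbitrary plans of all machines. If machine $i$ keeps her
first declaration but switches to always accepting, then her cost conditional on
$\vb$, $X$ and the original second declarations never increases. It strictly
decreases whenever she was the refusing machine of lowest index.
\end{claim}
\begin{proof}
The second declarations are simultaneous, so those of the other machines do not
change. If $i$ was accepting, nothing changes. If a machine of lower index
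refuses, the load of $i$ is zero both before and after the switch. In the
remaining case her load was at least $u_i(J)$. After the switch her cost is zero
if another machine refuses, and $c_i(X)$ otherwise. Both are smaller than $u_i(J)$
by \cref{cl:accept}.
\end{proof}

\begin{proof}[Proof of \cref{th:main}]
(i) Suppose that all machines other than $i$ are honest. By \cref{cl:refuse} it
suffices to consider deviations of $i$ that always accept. By \cref{cl:truth} the
best of these declares $\vt_i$.

(ii) Fix a prior and a Bayes--Nash equilibrium, and write $\E_i$ for expectation
conditional on the signal of machine $i$. Suppose that $i$ deviates to honest play.
This does not affect $\vb_{-i}$. For each $X$, her cost is $c_i(X)$ if the others
accept and zero otherwise. By \cref{cl:truth,cl:strict}, the deviation costs at
most $\E_i[T(\vt_i,\vb_{-i})]\le t_i(J)$. So at equilibrium, for almost every
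signal,
\begin{equation}\label{eq:guarantee}
\E_i[L_i]\le\E_i[T(\vt_i,\vb_{-i})]<\infty .
\end{equation}

If refusals occurred with positive probability, some machine would be the
refusing machine of lowest index with positive probability. Her cost is finite, so
\cref{cl:refuse} would give her a strictly profitable deviation on a set of
signals of positive probability. Hence all machines accept with probability $1$,
and $\E_i[L_i]=\E_i[\E_X[c_i(X)]]$. By \cref{cl:truth}, this is compatible with
\eqref{eq:guarantee} only if $\vb_i=\vt_i$ with probability $1$.

(iii) Let $\vb=\vt$ and $\opt=\opt(\vt)$. Note that
$\sum_jP_j\le\sum_jQ_j\le\sum_jb_j^{\min}\le n\cdot\opt$. The expected makespan of
the proportional allocation is at most its expected total load, which is
$n\sum_jP_j\le n^2\opt$. By \eqref{eq:r3} and \eqref{eq:r1},
\[
\E\bigl[\max_it_i(X_i)\bigr]\le(\alpha+\delta n^2)\,\opt,\qquad
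T\le(1+\delta n)\,\opt .
\]
When $X$ is output, every task runs for its true time. When $Y$ is output, every
nonzero load equals $r_iH_i\le\lambda_iS_i/(p\gamma)\le T/(p\gamma)$, by
\cref{cl:param}. This happens with probability $p$, and
$1/\gamma\le\max\{1,n/m\}\le n$. Hence
\[
\E[\mk]\le(\alpha+\delta n^2)\,\opt+\max\{1,n/m\}\cdot T
\le\bigl(\alpha+\max\{1,n/m\}+2\delta n^2\bigr)\opt .\qedhere
\]
\end{proof}

Under honest play the protocol outputs $X^0$ with probability at least
$(1-\delta)(1-p)\ge1-\varepsilon$, because $p\le\sigma\le\delta$. With the optimal
$1$-rule we therefore obtain our main result.

\begin{theorem}\label{th:two}
For positive execution times and every $\varepsilon\in(0,1)$, there is a two-round
protocol without payments that has an ex post equilibrium and Price of Anarchy at
most $1+\max\{1,n/m\}+\varepsilon$. This is $2+\varepsilon$ when $m\ge n$. In every
equilibrium the makespan equals $\opt(\vt)$ with probability at least
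$1-\varepsilon$.
\end{theorem}

\subsection{Polynomial Time}
An arbitrary approximation algorithm need not satisfy \eqref{eq:r2}. Neither does
the usual strengthening of the LP relaxation \citep{LST90}, which forbids all
assignments above a threshold: a task allocated with small probability can then
have a large effect on the value. We charge such assignments for their excess over
the threshold instead.

\begin{theorem}\label{th:poly}
For positive execution times and every rational $\varepsilon\in(0,1)$, there is a
two-round protocol without payments that runs in expected polynomial time on
rational declarations, has an ex post equilibrium, and has Price of Anarchy at
most $2+\max\{1,n/m\}+\varepsilon$. This is $3+\varepsilon$ when $m\ge n$.
\end{theorem}
\begin{proof}
We construct a $2$-rule. For a fractional allocation $\vx$, that is, a nonnegative
matrix with $\sum_ix_{i,j}=1$ for all $j$, and for a threshold $\theta\ge0$, let
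\[
\Phi(\vx,\theta;\vb)=\max\Bigl\{\max_i\sum_jx_{i,j}b_{i,j},\ \
\theta+\sum_{i,j}x_{i,j}(b_{i,j}-\theta)^+\Bigr\},
\]
where $y^+=\max\{y,0\}$. Let $T^0(\vb)$ be the minimum of $\Phi$, attained at
$(\vx^0,\theta^0)$. For fixed $\vx$ the second expression is piecewise linear in
$\theta$, and it is minimized at $0$ or at an entry of $\vb$. The minimum is
therefore found by solving $nm+1$ linear programs.

An optimal schedule together with $\theta=\opt(\vb)$ has $\Phi=\opt(\vb)$, which
proves \eqref{eq:r1}. Replacing $\vb_i$ by $\vu_i\ge\vb_i$ raises
$\Phi(\vx,\theta;\cdot)$ by an amount between $0$ and
$\sum_jx_{i,j}(u_{i,j}-b_{i,j})$, which proves \eqref{eq:r2}.

We round $\vx^0$ with the slots of \citet{ST93}. For each machine $i$, list the
tasks by nonincreasing $b_{i,j}$ and pour the masses $x^0_{i,j}$, in this order, into
consecutive slots of capacity $1$, splitting a mass where necessary. This gives a
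fractional matching between tasks and slots that covers every task. By the
integrality of the bipartite matching polytope, it can be written in polynomial
time as a convex combination of matchings that cover every task. Drawing one of
them gives a schedule $X^0$ with marginals $\vx^0$.

A task matched to slot $s+1$ of machine $i$ is no longer than any task with mass in
her slot $s$, and that slot is full. So the tasks in all her slots but the first
have total length at most $\sum_jx^0_{i,j}b_{i,j}\le T^0$. The task in her first
slot, if any, has length at most
$\theta^0+\sum_k\sum_{j\in X^0_k}(b_{k,j}-\theta^0)^+$. This quantity does not
depend on $i$, and its expectation is at most $T^0$. Hence
$\E[\max_ib_i(X_i^0)]\le2T^0\le2\,\opt(\vb)$, which is \eqref{eq:r3}.

All other parameters of $\prot$ are rational numbers of polynomial length, and the
reserve schedule requires one bipartite matching. The result follows from
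\cref{th:main}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Our instances depend on a large number $K$. In the proofs of this section, $o(1)$
denotes a term that tends to $0$ as $K\to\infty$ with $n$ and $m$ fixed. We use two
observations. The first is that a machine can follow the plan she would use if her
times were pointwise larger. The play then has the same distribution as it would
with those times, and her load is no greater. We call this deviation
\emph{imitation}. The second is that loads of very different magnitudes cannot
hide behind each other.

\begin{fact}\label{fact:scales}
If $z_1,\dots,z_n\ge0$ satisfy $z_i\le(m/K)\,z_l$ whenever $i<l$ and $z_l>0$, then
$\sum_iz_i\le(1+nm/K)\max_iz_i$.
\end{fact}
\begin{proof}
Compare each term with the last nonzero one.
\end{proof}

\subsection{Ex Post Equilibria and Truthful Mechanisms}
\begin{theorem}\label{th:expost}
Let $k$ be an integer with $1\le k\le\min\{m,n-1\}$.
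\begin{enumerate}
\item[(i)] Every ex post equilibrium of every protocol has approximation ratio at
least $1+\frac k{k+1}\max\left\{1,\frac{n-k}m\right\}$. For $m\ge n-1$ this gives
$2-\frac1n$.
\item[(ii)] Every truthful mechanism has approximation ratio at least
$1+\frac k{k+1}(n-k)$. For $m\ge\sqrt n$ this gives $n+1-2\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an ex post equilibrium with finite ratio $\rho$. In part (ii) this is
truth-telling. Machine $i$ is \emph{fast} if she needs time $1$ for each of the
first $k$ tasks and $1/K$ for each of the others. She is \emph{slow} if she needs
time $K^i$ for every task. Identify an instance with its set $S$ of fast machines,
and let $C_i(S)$ be the equilibrium cost of machine $i$ in it.

If $|S|\ge k$, the optimum is at most $1+m/K$. The event $\mathcal E$ that some
slow machine receives a task forces a makespan of at least $K$, so it has
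probability at most $\rho(1+m/K)/K=o(1)$. In particular,
$\sum_{i\in S}C_i(S)\ge k-o(1)$. Imitation gives $C_i(S\cup\{i\})\le C_i(S)$ for
$i\notin S$. Hence
\[
\sum_{|S|=k}\ \sum_{i\notin S}C_i(S)\ \ge\sum_{|S'|=k+1}\ \sum_{i\in S'}C_i(S')
\ \ge\ \binom n{k+1}(k-o(1)).
\]
Dividing by $\binom nk$, we find an instance $S$ with $|S|=k$ and
\begin{equation}\label{eq:slowsum}
\E\Bigl[\sum_{i\notin S}L_i\Bigr]\ge\frac k{k+1}(n-k)-o(1).
\end{equation}
Outside $\mathcal E$ the makespan is at least $1$ and all slow machines are idle.
So in this instance
\begin{equation}\label{eq:split}
\rho\,(1+m/K)\ge\E[\mk]\ge1-o(1)+\E\Bigl[\max_{i\notin S}L_i\Bigr].
\end{equation}

In any protocol at most $\min\{m,n-k\}$ slow machines receive tasks, so the maximum
in \eqref{eq:split} is at least the sum in \eqref{eq:slowsum} divided by
$\min\{m,n-k\}$. Under truth-telling, the load of a slow machine $i$ is zero or
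lies in $[K^i,mK^i]$, so by \cref{fact:scales} the maximum is at least $1-o(1)$
times the sum. Letting $K\to\infty$ proves the two general bounds. The special
cases are $k=n-1$ and $k=\lfloor\sqrt n\rfloor$, respectively.
\end{proof}

For $k=1$, part (ii) is the bound $(n+1)/2$ of \citep{K14}. Part (i) with $k=1$ is
at least half of $1+\max\{1,n/m\}$. With $k=\lfloor\sqrt{\min\{n,m\}}\rfloor$, its
ratio to $1+\max\{1,n/m\}$ tends to $1$ as $\min\{n,m\}\to\infty$.

The proof also explains the rare but very long schedules that our protocol
produces. By \eqref{eq:slowsum}, every ex post equilibrium with a finite ratio must
on some instances exceed the optimum by an arbitrarily large factor with positive
probability.

\subsection{Bayes--Nash Equilibria}
Part (ii) of \cref{th:expost} does not yet show that the second round is needed.
In a non-truthful algorithm, all slow machines might overbid to a common value on
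their own initiative, and so do in one round what our protocol does in two. We
rule this out with a prior under which a slow machine can never be sure that she
will not be needed. The emergencies in which she is needed are too rare to affect
the expected optimum, but frequent enough to make large overbids ruinous for the
expected makespan.

\begin{theorem}\label{th:bayes}
For all $m\ge n\ge4$ there is an independent prior with finite support, in which
each machine needs the same time for all tasks, such that:
\begin{enumerate}
\item[(i)] every Bayes--Nash equilibrium of every protocol has
$\E[\mk]\ge(2-22/\sqrt n)\,\E[\opt]$;
\item[(ii)] every Bayes--Nash equilibrium of every one-round algorithm has
$\E[\mk]\ge(n-12\sqrt n)\,\E[\opt]$.
\end{enumerate}
The protocol or algorithm may depend on the prior.
\end{theorem}

Let $k=\sqrt n$, $q=k/(n-1)$ and $\mu=m/k$, and put $M_i=K^{3i-4}$ for
$i=2,\dots,n+1$. The machines are independent, and their times per task are as
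follows.
\begin{itemize}
\item Every machine is \emph{broken}, with time $M_{n+1}$, with probability $K^{-3}$.
\item Machine $1$ otherwise has time $n$.
\item Machine $i\ge2$ is \emph{fast}, with time $1$, with probability $q$. She is
\emph{slow}, with time $M_i$, with the remaining probability $1-q-K^{-3}$.
\end{itemize}
The number $F$ of fast machines is binomial with parameters $n-1$ and $q$, so its
mean is $k$.

\begin{claim}\label{cl:opt}
$\E[\opt]\le(1+9/k)\,\mu+o(1)$.
\end{claim}
\begin{proof}
If $F\ge1$, then $\opt\le m/F+1$ and
$\frac1F\le\frac1{F+1}+\frac3{(F+1)(F+2)}$. For the binomial distribution,
\[
\E\Bigl[\frac1{F+1}\Bigr]\le\frac1{nq}\le\frac1k,\qquad
\E\Bigl[\frac1{(F+1)(F+2)}\Bigr]\le\frac1{n(n+1)q^2}\le\frac1{k^2}.
\]
Since $1\le m/n=\mu/k$, this case contributes at most $(1+4/k)\mu$.

The case where $F=0$ and machine $1$ is not broken contributes at most
$e^{-k}mn=k^3e^{-k}\mu\le5\mu/k$.

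In the remaining case, let $i\ge2$ be the first machine that is not broken, with
$i=n+1$ if all are broken. Each value of $i$ has probability at most $K^{-3(i-1)}$
and gives $\opt\le mM_i$. So this case contributes at most $nm/K=o(1)$.
\end{proof}

Now fix a protocol and a Bayes--Nash equilibrium. Both lower bounds on $\E[\mk]$
that we derive below are smaller than $n\mu$, so we may assume that
\begin{equation}\label{eq:assume}
\E[\mk]\le n\mu .
\end{equation}
This also makes all $o(1)$ terms uniform over protocols and equilibria. For
$i\ge2$ let $f_i=\E[L_i\mid i\text{ is fast}]$.

\begin{claim}\label{cl:fast}
$\sum_{i\ge2}f_i\ge(n-1)(1-1/k)\,\mu-o(1)$.
\end{claim}
\begin{proof}
Machine $1$ receives at most $\mk/n$ tasks, and every other machine that is not
fast receives at most $\mk/K^2$. By \eqref{eq:assume}, the fast machines receive at
least $m-\mu-o(1)$ tasks in expectation. Hence
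$q\sum_{i\ge2}f_i\ge(k-1)\mu-o(1)$, and it remains to divide by $q$.
\end{proof}

\begin{claim}\label{cl:modest}
Suppose that the protocol has one round. For $i\ge2$, let $\mathcal G_i$ be the
event that machine $i$ is slow and that all her declarations are at most
$B_i=M_{i+1}/K$. Then $\Pr[\mathcal G_i]\ge1-q-o(1)$.
\end{claim}
\begin{proof}
Let $\eta$ be the probability that $i$ is slow and declares more than $B_i$ for
some task. This event is independent of the times of the other machines. Suppose
that it occurs, that machines $1,\dots,i-1$ are broken, and that none of the
machines $i+1,\dots,n$ is fast. Then that task takes at least $B_i=K^{3i-2}$
wherever it is placed. Therefore
\[
n\mu\ge\E[\mk]\ge\eta\cdot K^{-3(i-1)}(1-q)^{n}\cdot K^{3i-2}=\eta\,(1-q)^nK,
\]
and so $\eta=o(1)$.
\end{proof}

\begin{proof}[Proof of \cref{th:bayes}]
(i) By \cref{cl:fast}, some machine $i\ge2$ has $f_i\ge(1-1/k)\mu-o(1)$. Since the
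prior is independent, imitation gives $\E[L_i\mid i\text{ is slow}]\ge f_i$.

Let $\mathcal E$ be the event that a slow or broken machine receives a task. By
\eqref{eq:assume}, $\Pr[\mathcal E]\le n\mu/K^2=o(1)$. The event $\mathcal E$ occurs
whenever $i$ is slow and $L_i>0$, so it contributes at least $(1-q-K^{-3})f_i$ to
$\E[\mk]$. Outside $\mathcal E$, at most $F+1$ machines work, so $\mk\ge m/(F+1)$.
By Jensen's inequality, the complement of $\mathcal E$ contributes at least
\[
\frac m{k+1}-m\Pr[\mathcal E]\ge(1-1/k)\,\mu-o(1).
\]
Adding the two contributions and using $q\le2/k$, we get
$\E[\mk]\ge2(1-1/k)^2\mu-o(1)$. Since $2(1-1/k)^2/(1+9/k)>2-22/k$, part (i) follows
from \cref{cl:opt} for all sufficiently large $K$.

(ii) The event $\mathcal G_i$ is determined by the time and the action of machine
$i$, so it is independent of the times and actions of the others. When she is
fast, machine $i$ can deviate by drawing her action from its equilibrium
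distribution conditional on $\mathcal G_i$. This imitation costs her at most
$\E[L_i\mid\mathcal G_i]$. Hence $\E[L_i\mid\mathcal G_i]\ge f_i$.

Let $Z_i=L_i$ on $\mathcal G_i$, and $Z_i=0$ elsewhere. Each $Z_i$ is zero or lies
in $[M_i,(m/K)M_{i+1}]$, so \cref{fact:scales} applies. Together with
\cref{cl:modest,cl:fast} it gives
\[
\Bigl(1+\frac{nm}K\Bigr)\E[\mk]\ \ge\ \sum_{i\ge2}\E[Z_i]
\ \ge\ \sum_{i\ge2}\Pr[\mathcal G_i]\,f_i
\ \ge\ (n-1-k)\Bigl(1-\frac1k\Bigr)\mu-o(1).
\]
Finally,
\[
(n-1-k)\,\frac{1-1/k}{1+9/k}\ \ge\ (n-1-k)\Bigl(1-\frac{10}k\Bigr)
\ \ge\ n-1-11k\ >\ n-12k,
\]
so part (ii) also follows from \cref{cl:opt} for all sufficiently large $K$.
\end{proof}

\Cref{th:bayes} relies on the machines' uncertainty about each other, so it says
nothing about one-round algorithms under complete information. Our results also
leave two questions about protocols. The first is where the best ex post ratio
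lies in $[2-1/n,2]$, for a fixed $n$ and $m\ge n$. The second concerns dominant
strategies. We do not claim that honesty is dominant in $\prot$, since a machine
could gain by provoking another one into an irrational refusal. We do not know
whether some protocol achieves a constant ratio in dominant strategies.

\end{document}
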